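\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\N}{{\rm N}}
\newcommand{\E}{{\rm E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\cov}{{\rm cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rootn}{\sqrt{n}}
\newcommand{\hatt}{\widehat}

\title{The exact efficiency of variance estimators\\ robust against many jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imaging and change-point methods commonly start from an estimate of the noise level, that is, of $\sigma$ in $y_i=\mu_i+\sigma\eps_i$, with normal errors and a mean that jumps and fluctuates. \citet{CH} found the limit distribution of estimators built from a quantile of the $|y_{i+1}-y_i|$. Their result allows $o(\rootn)$ jumps, and the limiting standard deviation is at least $1.009\,\sigma$, against $0.707\,\sigma$ for a flat mean. We study what is best possible, among all estimators, under $o(n)$ jumps of arbitrary size. Away from a critical window, the minimax constant is given by a discrete spline problem on the distances at which pairs of jumps are rare. The flat-mean value is attainable if and only if, for each fixed distance, only $o(\rootn)$ pairs of jumps lie that far apart. If jumps are at least $L$ apart, and the bound on their number lies strictly between the orders $\rootn$ and $n$, the minimax limiting variance is exactly $\sigma^2[\frac12+(2L+1)/\{2L(L-1)\}]$. An explicit estimator attains these bounds. We also correct the quantile estimators so that they withstand $o(n)$ jumps under any error distribution.

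\smallskip\noindent
{\it Key words:} change-points, efficiency bound, robust scale estimation, van Trees inequality
\end{abstract}

\section{Introduction}

A recorded signal often moves abruptly between levels while the noise around it stays the same. How much precision about that noise must be given up because the jumps are unknown? We work with the model
\begin{equation}\label{eq:model}
y_i=\mu_i+\sigma\eps_i,\qquad i=1,\ldots,n,
\end{equation}
where the $\eps_i$ are i.i.d.\ standard normal, except in Section \ref{sec:quant}. For a constant mean, the best limiting variance for $\rootn(\hatt\sigma/\sigma-1)$ is $\frac12$.

Starting from an estimator in the imaging software of \citet{Wang19}, \citet{CH} study scaled $p$-quantiles of $w_i=|y_{i+1}-y_i|$. They show that $\rootn(\hatt\sigma_p/\sigma-1)\to_d\N(0,\tau_p^2)$ when there are $o(\rootn)$ jumps. Here $\tau_p$ is 1.285 for the median, 1.049 for their recommended $p=0.75$, and 1.009 at best. A second line of work regresses mean squared differences on the lag; see \citet{MS}, \citet{TMW}, and \citet{TM} for related estimators under dependence. The closest result to ours is that of \citet{HNX}. For jumps at least $L$ apart, with squared sizes summing to $o(n\sigma^2)$, they find the asymptotic minimax risk among equivariant unbiased quadratic estimators. For sparse mean vectors, minimax rates are given by \citet{CCNT} and \citet{KG}.

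Here we find exact constants over all estimators, with no bound on the jump sizes. What matters is how often two jumps occur at a given distance. Write $d_i=\mu_{i+1}-\mu_i$ and $b_i=\min(|d_i|/\sigma,1)$ for $1\le i<n$, both being zero for other $i$, and put
\[
J_\ell=\#\{i\colon d_id_{i+\ell}\ne0\},\qquad N_\ell=\sum_i b_ib_{i+\ell},\qquad \ell=0,1,\ldots.
\]
Thus $J_0$ is the number of jumps and $J_\ell$ the number of pairs of jumps $\ell$ apart. The softer count $N_\ell\le J_\ell$ discounts small changes, and so also covers fluctuations.

Take bounds $0\le r_{\ell,n}\le r_{0,n}$. We assume that $r_{\ell,n}=r_{0,n}$ for $\ell>k_n$, for some integers $k_n=o(\rootn)$; as $J_\ell\le J_0$ and $N_\ell\le N_0$, this says that long distances are not restricted. We also assume that the limits
\[
\lambda_\ell=\lim r_{\ell,n}/\rootn\in[0,\infty],\qquad \ell\ge1,
\]
exist. Let $\mathcal J_n$ be the set of $(\mu,\sigma)$ with $J_\ell\le r_{\ell,n}$ for all $\ell\ge0$, and $\mathcal N_n\supset\mathcal J_n$ the set with $N_\ell\le r_{\ell,n}$ for all $\ell\ge0$. The minimax risk is
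\[
R_n=\inf_{\hatt\sigma}\sup_{(\mu,\sigma)} n\,\E(\hatt\sigma/\sigma-1)^2,
\]
with the supremum over either class. We prove upper bounds for $\mathcal N_n$ and lower bounds for $\mathcal J_n$.

Call $\psi\colon\{0,1,\ldots\}\to\mathbb R$ a \emph{profile} if $\psi(0)=0$ and $\psi(1)=1$. Its \emph{weights} are $a_k=2\psi(k)-\psi(k-1)-\psi(k+1)$ for $k\ge1$. Every sequence $a$ arises from exactly one profile, namely
\begin{equation}\label{eq:inverse}
\psi(\ell)=\ell-\sum_{k\ge1}a_k(\ell-k)_+ .
\end{equation}
For a set $D$ of positive integers, define
\begin{equation}\label{eq:V}
V(D)=\min\Bigl\{\|a\|^2=\sum_{k\ge1} a_k^2\colon\ \psi(\ell)=0\text{ for all }\ell\notin D\Bigr\},
\end{equation}
with $V(D)=\infty$ if $1\notin D$. If $1\in D$, the constraints define a closed affine set of square summable sequences which contains $(2,-1,0,\ldots)$. There is then a unique minimising profile $\psi_D$.

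\begin{theorem}\label{thm:main}
Let $D=\{\ell\ge1\colon\lambda_\ell<\infty\}$.

{\rm(a)} We have $\liminf R_n\ge\frac12+\frac14V(D)$.

{\rm(b)} Assume $1\in D$ and $r_{0,n}=o(n)$. Then $R_n\to\frac12+\frac14V(D)$ if and only if $\lambda_\ell=0$ for every $\ell$ with $\psi_D(\ell)\ne0$. In that case the estimator \eqref{eq:est}, with slowly varying tuning, attains the limit, and
\[
\rootn(\hatt\sigma/\sigma-1)\to_d\N\bigl(0,\tfrac12+\tfrac14V(D)\bigr)
\]
uniformly over $\mathcal N_n$.
\end{theorem}

For $r_{0,n}=o(n)$, this gives the limit of $R_n$ whenever each $\lambda_\ell$ is $0$ or $\infty$. Two cases are of particular interest.

\begin{corollary}\label{cor}
{\rm(a)} Whatever the size of $r_{0,n}$, we have $R_n\to\frac12$ if and only if $\lambda_\ell=0$ for all $\ell\ge1$.

{\rm(b)} Fix $L\ge2$, and let $r_{0,n}=o(n)$ and $\lambda_\ell=\infty$ for $\ell\ge L$. If $\lambda_1=\cdots=\lambda_{L-1}=0$, then
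\begin{equation}\label{eq:L}
R_n\to\frac12+\frac{2L+1}{2L(L-1)}.
\end{equation}
If one of $\lambda_1,\ldots,\lambda_{L-1}$ is positive, $\liminf R_n$ is strictly larger.
\end{corollary}

Part (a) includes the setting of Cunen and Hjort, where the variance thus drops from $1.009^2$ to $\frac12$. It also includes signals with far more jumps. Indeed, $J_\ell$ lies between the number of interior segments of length $\ell$ and the number of segments of length at most $\ell$, so only short segments need be rare. Part (b) exhibits a phase transition. If jumps are merely required not to be adjacent, the limiting risk is $\frac12$ for $o(\rootn)$ jumps, and $\frac74$ throughout the range between the orders $\rootn$ and $n$.

The number in \eqref{eq:L} is the constant of \citet{HNX}, for normal errors and on the scale of $\sigma$, and in that case our weights are theirs and those of \citet{MS}. What is new is that no estimator at all can improve on this number, that it is attained for jumps of any size, the general formula \eqref{eq:V}, and the necessary and sufficient conditions. Applying a bounded transform at a scale set by a pilot estimate is a device we take from \citet{CCNT}.

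Section \ref{sec:upper} gives the estimator and its limit distribution. The lower bound is in Section \ref{sec:lower}, which completes the proofs of Theorem \ref{thm:main} and Corollary \ref{cor}. We return to quantile estimators in Section \ref{sec:quant}, and treat fluctuations, along with what remains open, in Section \ref{sec:conc}.

\section{Limit distribution for a lag-corrected estimator}\label{sec:upper}

Fix $\eta>0$ and a profile with $\psi(\ell)=0$ for $\ell\ge K$. Then $a_k=0$ for $k>K$, and \eqref{eq:inverse} at $\ell=K,K+1$ shows that
\begin{equation}\label{eq:sums}
\sum_k a_k=1,\qquad \sum_k ka_k=0 .
\end{equation}
With $h_u(x)=\exp(-ux^2/4)$, let
\[
U_n(u)=\frac1n\sum_{k=1}^K a_k\sum_{i=1}^{n-k}h_u(y_{i+k}-y_i).
\]
For a flat mean this has expectation $(1+u\sigma^2)^{-1/2}$. As pilot we use the median estimator $\tilde\sigma={\rm med}(w_1,\ldots,w_{n-1})/c$ of \citet{CH}, where $c\approx0.9539$ is the median of $|\eps_2-\eps_1|$. Our estimator is
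\begin{equation}\label{eq:est}
\hatt\sigma=\bigl[\{U_n(\hatt u)^{-2}-1\}/\hatt u\bigr]^{1/2},\qquad \hatt u=\eta/\tilde\sigma^2,
\end{equation}
where $U_n(\hatt u)$ is first moved to the nearest point of $\mathcal I=[(1+9\eta)^{-1/2},(1+\eta/9)^{-1/2}]$. This ensures $\tilde\sigma/3\le\hatt\sigma\le3\tilde\sigma$.

\begin{theorem}\label{thm:clt}
Let $(\mu,\sigma)$ vary with $n$ in any way such that $N_0=o(n)$, and $N_\ell=o(\rootn)$ whenever $\psi(\ell)\neq0$. Then $\rootn(\hatt\sigma/\sigma-1)\to_d\N(0,\tau^2)$ and $n\E(\hatt\sigma/\sigma-1)^2\to\tau^2$, where
\[
\tau^2=\frac{(1+\eta)^3}{\eta^2}\bigl(4\zeta_1+\|a\|^2\zeta_2\bigr),
\]
\[
\zeta_1=\frac1{\{(1+\eta)^2-\eta^2/4\}^{1/2}}-\frac1{1+\eta},\qquad
\zeta_2=\frac1{(1+2\eta)^{1/2}}-\frac1{1+\eta}-2\zeta_1 .
\]
\end{theorem}

As $\eta\to0$ we have $\zeta_1\sim\eta^2/8$ and $\zeta_2\sim\eta^2/4$, so that $\tau^2\to\frac12+\frac14\|a\|^2$. Little is lost at $\eta=\frac14$, where $\tau^2=0.5038+0.2636\,\|a\|^2$.

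For $D=\{1,\ldots,L-1\}$, the constraints in \eqref{eq:V} say that $a_k=0$ for $k>L$ and that \eqref{eq:sums} holds. The shortest such vector is linear in $k$, which gives
\begin{equation}\label{eq:aL}
a_k=\frac{2(2L+1-3k)}{L(L-1)},\qquad
\psi_D(\ell)=\frac{\ell(L-\ell)(L+1-\ell)}{L(L-1)},\qquad
V(D)=\frac{4L+2}{L(L-1)},
\end{equation}
for $k,\ell\le L$. Table \ref{tab} shows the resulting $\tau$. From $L=4$ on, it is below every $\tau_p$, under a much weaker condition on the signal.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\toprule
$L$ & 2 & 3 & 4 & 6 & 10 & 20 & $\infty$\\
\midrule
square root of \eqref{eq:L} & 1.323 & 1.041 & 0.935 & 0.847 & 0.785 & 0.744 & 0.707\\
$\tau$ for $\eta=\frac14$ & 1.350 & 1.058 & 0.948 & 0.856 & 0.792 & 0.749 & 0.710\\
\bottomrule
\end{tabular}
\caption{The optimal limiting standard deviation, and that of \eqref{eq:est} with weights \eqref{eq:aL}.}\label{tab}
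\end{table}

The key to the proof is that the weights cancel the effect of jumps for every bounded function of the differences, and not only for squares.

\begin{lemma}\label{lem:cancel}
Let $n>K+1$, let $H(0)=0$ and $|H|\le A$, and put $S_k=\sum_{i=1}^{n-k}H(\mu_{i+k}-\mu_i)$. Then
\[
\Bigl|\sum_k a_kS_k\Bigr|\le4A\sum_{\ell\ge1}|\psi(\ell)|(J_\ell+1).
\]
If also $|H'|\le A$, $|H''|\le A$ and $\sigma=1$, then $J_\ell$ may be replaced by $N_\ell$.
\end{lemma}

\begin{proof}
Since $S_0=0$ and $\psi(0)=0$, summation by parts gives
\[
\sum_k a_kS_k=-\sum_{\ell\ge1}\psi(\ell)(S_{\ell+1}-2S_\ell+S_{\ell-1}).
\]
Write $x_i=\mu_{i+\ell}-\mu_{i+1}$. Apart from four end terms, each at most $A$ in size, the bracket equals
\[
\sum_{i=1}^{n-\ell-1}\{H(x_i+d_i+d_{i+\ell})-H(x_i+d_i)-H(x_i+d_{i+\ell})+H(x_i)\}.
\]
Each summand is at most $4A$ in size, and vanishes if $d_id_{i+\ell}=0$. In the smooth case it is also bounded by each of $2A|d_i|$, $2A|d_{i+\ell}|$ and $A|d_id_{i+\ell}|$, and hence by $4Ab_ib_{i+\ell}$.
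\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
By scale equivariance we may take $\sigma=1$. Constants $C$ do not depend on $n$.

\emph{The pilot.} Let $G$ be the distribution function of $|\eps_2-\eps_1|$. Then $|P(w_i\le t)-G(t)|\le b_i$, and $\sum b_i\le(nN_0)^{1/2}=o(n)$. Apply Hoeffding's inequality to the indicators of $w_i\le t$, for odd and even $i$ separately. This shows that $P(|\tilde\sigma-1|>\epsilon)$ is exponentially small in $n$ for each $\epsilon>0$. Let $\Omega=\{\frac12\le\tilde\sigma\le2\}$. All but $o(n)$ of the $|d_i|$ are below 1, so for large $n$ we have $\hatt\sigma\le C(1+\max|\eps_i|)$ and $\E\hatt\sigma^8\le Cn$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bad}
n^2\,\E\{(\hatt\sigma-1)^4\mathbf 1_{\Omega^c}\}\to0 .
\end{equation}
On $\Omega$, the value $\hatt u$ lies in $\mathcal U=[\eta/4,4\eta]$.

\emph{The bias.} The function
\[
H_u(x)=\E h_u(x+\eps_2-\eps_1)-(1+u)^{-1/2}=(1+u)^{-1/2}\bigl[e^{-ux^2/\{4(1+u)\}}-1\bigr]
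\]
meets the smooth conditions of Lemma \ref{lem:cancel}, with one $A$ for all $u\in\mathcal U$. Together with \eqref{eq:sums}, this gives
\begin{equation}\label{eq:bias}
\sup_{u\in\mathcal U}\rootn\,|\E U_n(u)-(1+u)^{-1/2}|\to0 .
\end{equation}

\emph{The random part.} Put $X_n(u)=\rootn\{U_n(u)-\E U_n(u)\}$. Both $h_u(x)$ and $\partial h_u(x)/\partial u$ are bounded on $\mathcal U\times\mathbb R$. So $X_n(u)$ and $X_n'(u)$ are $n^{-1/2}$ times centred sums of bounded $K$-dependent variables, and have fourth moments at most $C$. Integrating $X_n'$ over $\mathcal U$ yields
\begin{equation}\label{eq:sup}
\E\sup_{\mathcal U}X_n^4\le C,\qquad X_n(\hatt u)-X_n(\eta)\to_{\rm pr}0,
\end{equation}
the latter since on $\Omega$ the difference is at most $|\hatt u-\eta|^{1/2}\{\int_{\mathcal U}(X_n')^2\}^{1/2}$.

Let $X_n^0$ be the same process with $\eps_i$ in place of $y_i$. As $h_\eta$ is bounded and Lipschitz,
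\[
|h_\eta(y_{i+k}-y_i)-h_\eta(\eps_{i+k}-\eps_i)|\le C(b_i+\cdots+b_{i+k-1}).
\]
By $K$-dependence, $\Var\{X_n(\eta)-X_n^0(\eta)\}\le CN_0/n\to0$.

For any bounded even function $h$, use the Hoeffding decomposition
\[
h(\eps_j-\eps_i)=\E h(\eps_2-\eps_1)+h^{(1)}(\eps_i)+h^{(1)}(\eps_j)+h^{(2)}(\eps_i,\eps_j).
\]
All the terms $h^{(1)}(\eps_i)$ and $h^{(2)}(\eps_i,\eps_j)$, $i<j$, are uncorrelated, with variances
\[
\zeta_1=\cov\{h(\eps_2-\eps_1),h(\eps_3-\eps_2)\}\quad\text{and}\quad\zeta_2=\Var\, h(\eps_2-\eps_1)-2\zeta_1 .
\]
Since $\sum a_k=1$, the central limit theorem for $K$-dependent variables \citep{HR} gives
\begin{equation}\label{eq:hoef}
\frac1{\rootn}\sum_ka_k\sum_{i=1}^{n-k}\{h(\eps_{i+k}-\eps_i)-\E h(\eps_2-\eps_1)\}\to_d\N(0,4\zeta_1+\|a\|^2\zeta_2).
\end{equation}
For $h=h_\eta$ the left side is $X_n^0(\eta)$. The formula $\E\exp(-\frac12\eta|Z|^2)=\det(I+\eta\Sigma)^{-1/2}$, for $Z\sim\N(0,\Sigma)$, gives the stated values of $\zeta_1$ and $\zeta_2$.

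\emph{Conclusion.} The map $\rho(u,x)=\{(x^{-2}-1)/u\}^{1/2}$ is smooth on $\mathcal U\times\mathcal I$. For $u\in\mathcal U$, the point $x=(1+u)^{-1/2}$ is interior to $\mathcal I$, and there $\rho=1$ and $\partial\rho/\partial x=-(1+u)^{3/2}/u$. By \eqref{eq:bias}, \eqref{eq:sup} and the mean value theorem,
\[
\rootn(\hatt\sigma-1)=-\eta^{-1}(1+\eta)^{3/2}X_n^0(\eta)+o_{\rm pr}(1),
\]
which gives the limit law. On $\Omega$ we also have $|\hatt\sigma-1|\le C|U_n(\hatt u)-(1+\hatt u)^{-1/2}|$. By \eqref{eq:bad}--\eqref{eq:sup}, the fourth moment of $\rootn(\hatt\sigma-1)$ is therefore bounded, and the second moment converges.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Suppose that $\lambda_\ell=0$ wherever $\psi_D(\ell)\ne0$. We first approximate $\psi_D$, with weights $a$, by profiles of finite support. Since $a$ is square summable,
\[
\psi_D(\ell+1)-\psi_D(\ell)=1-\sum_{k\le\ell}a_k=o(\ell^{1/2}),\qquad \psi_D(\ell)=o(\ell^{3/2}).
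\]
Take a smooth $\chi$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$, and let $\psi_j(\ell)=\psi_D(\ell)\chi(\ell/j)$. The weights of $\psi_j$ differ from $a_k\chi(k/j)$ only for $j-1\le k\le2j+1$, and there by
\[
O(j^{-1})\,o(j^{1/2})+O(j^{-2})\,o(j^{3/2})=o(j^{-1/2}).
\]
They therefore converge to $a$ in norm. With profile $\psi_j$ and $\eta=1/j$, the variance $\tau_{(j)}^2$ of Theorem \ref{thm:clt} tends to $\frac12+\frac14V(D)$ as $j\to\infty$.

For fixed $j$, Theorem \ref{thm:clt} applies along every sequence from $\mathcal N_n$, and so holds uniformly over $\mathcal N_n$. Choose increasing $n_j$ such that, for $n\ge n_j$ and throughout $\mathcal N_n$, the risk and the distribution function of the $j$th estimator are within $1/j$ of their limits. Using that estimator for $n_j\le n<n_{j+1}$ gives the limiting risk and the limit law claimed.
\end{proof}

\section{A lower bound for all estimators}\label{sec:lower}

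The idea is to hide a change in $\sigma$ behind a change in the frequencies of low bumps in the mean. Bumps of width $\ell$ create only pairs of jumps at distance $\ell$, and add a triangle of width $\ell$ to the autocovariance of the data. In the Hilbert space of square summable sequences, a change in $\sigma$ and these triangles are represented by
\[
v_0=(\sqrt2,0,0,\ldots),\qquad v_\ell=(\ell/\sqrt2,\ \ell-1,\ \ell-2,\ \ldots,\ 1,\ 0,\ldots),\quad \ell\ge1 .
\]
Also put $\kappa_\ell(\delta)=[2\ell\,\delta^{-4}\{\cosh(\ell\delta^2)-1-\frac12\ell^2\delta^4\}]^{1/2}$, which tends to 0 as $\delta\to0$.

\begin{proposition}\label{prop:lower}
Let $F$ be a finite set of positive integers. For $\ell\in F$ take real $\gamma_\ell$, heights $\delta_\ell>0$, and numbers $0<\bar\beta_\ell<2^{-\ell-1}\lambda_\ell$. Then $\liminf R_n\ge1/(Q_1+Q_2)$, where
\[
Q_1=\Bigl\|v_0+\sum_{\ell\in F}\gamma_\ell v_\ell\Bigr\|^2+\Bigl\{\sum_{\ell\in F}|\gamma_\ell|\kappa_\ell(\delta_\ell)\Bigr\}^2,\qquad
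Q_2=\sum_{\ell\in F}\frac{4\pi^2\gamma_\ell^2}{\delta_\ell^4\bar\beta_\ell^2}.
\]
\end{proposition}

\begin{proof}
\emph{A random signal.} Choose integers $m=o(\rootn)$ with $m/(k_n+1)\to\infty$. We generate $\lceil n/m\rceil$ independent blocks of length $m$, of which an estimator sees the first $n$ entries. The parameter is $\theta=(t,\beta)$, with $|t|\le T$ and $0\le\beta_\ell\le\bar\beta_\ell$ for $\ell\in F$. The noise level is $\sigma_t=1+t/\rootn$.

In each block at most one interval is selected. Each interval $I\subset\{1,\ldots,m-k_n-1\}$ of length $\ell\in F$ has probability $\beta_\ell/\rootn$, and these probabilities sum to $O(m/\rootn)=o(1)$. The mean is $\pm\delta_\ell\sigma_t$ on the selected interval, with a fair random sign, and zero elsewhere.

Let $Y_\ell$ be the number of bumps of width $\ell$, so that $Y_\ell=0$ for $\ell\notin F$. Jumps from different bumps are more than $k_n$ apart. Hence $J_\ell\le Y_\ell$ for $1\le\ell\le k_n$, and $J_0\le2\sum Y_\ell$. For $\ell\in F$, the count $Y_\ell$ is binomial with mean at most $\{1+o(1)\}\bar\beta_\ell\rootn$. By Chebyshev's inequality, with probability tending to one uniformly in $\theta$, all $Y_\ell\le2^{-\ell-1}r_{\ell,n}$. On that event $(\mu,\sigma_t)\in\mathcal J_n$.

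\emph{The information.} Write $x=y/\sigma_t$, $x_I=\sum_{i\in I}x_i$, and $\phi_m$ for the standard normal density on $\mathbb R^m$. One block has density $p_\theta(y)=\sigma_t^{-m}\phi_m(x)f(x)$, where
\[
f=1+\frac1{\rootn}\sum_{\ell\in F}\beta_\ell\Xi_\ell,\qquad
\Xi_\ell=\sum_{|I|=\ell}(\Lambda_I-1),\qquad
\Lambda_I=e^{-\ell\delta_\ell^2/2}\cosh(\delta_\ell x_I).
\]
As $\Lambda_I\ge0$, we have $f\ge1-o(1)$ everywhere. Consider the directional derivative
\[
\partial=\frac{\partial}{\partial t}+\sum_{\ell\in F}\frac{\gamma_\ell}{\delta_\ell^2}\frac{\partial}{\partial\beta_\ell}.
\]
Direct differentiation gives $\rootn\,f\,\partial\log p_\theta=W+W'$, with
\[
W=|x|^2-m+\sum_{\ell\in F}\frac{\gamma_\ell}{\delta_\ell^{2}}\Xi_\ell,\qquad
W'=\Bigl(\frac f{\sigma_t}-1\Bigr)(|x|^2-m)-\frac{x\cdot\nabla f}{\sigma_t}.
\]
Let $\|\cdot\|_q$ be the $L^q$ norm under $\phi_m$. By the triangle inequality, $\|f-1\|_4$ and $\|x\cdot\nabla f\|_2$ are $O(m/\rootn)$. Also $\|\,|x|^2-m\|_4=O(\sqrt m)$. Thus $\|W'\|_2=o(\sqrt m)$, uniformly in $\theta$.

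To evaluate $\|W\|_2$, write $\Lambda_I-1=\frac12\delta_\ell^2(x_I^2-\ell)+\Lambda_I^*$. The remainder $\Lambda_I^*$ is a series of Hermite polynomials in $x_I/\sqrt\ell$ of degree four and higher. It is therefore orthogonal to all quadratic polynomials in $x$, and
\[
\|\Lambda_I^*\|_2^2=\cosh(\ell\delta_\ell^2)-1-\tfrac12\ell^2\delta_\ell^4 .
\]
Remainders of disjoint intervals are independent, and each interval meets at most $2\ell-1$ intervals of its own length. So the remainders contribute to $W$ a term of norm at most $\sqrt m\sum|\gamma_\ell|\kappa_\ell(\delta_\ell)$.

In the quadratic part of $W$, the coefficient of $x_i^2-1$ is $1+\frac12\sum\ell\gamma_\ell$, and that of $x_ix_{i+k}$ is $\sum\gamma_\ell(\ell-k)_+$. This holds for all but $O(k_n+1)=o(m)$ values of $i$, where the coefficients remain bounded. The squared norm of this part is hence $m\|v_0+\sum\gamma_\ell v_\ell\|^2+o(m)$. It follows that $\|W\|_2^2\le mQ_1+o(m)$. The information in all the blocks is then
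\begin{equation}\label{eq:info}
\lceil n/m\rceil\,\E_\theta(\partial\log p_\theta)^2=\frac{\lceil n/m\rceil}{n}\int\frac{(W+W')^2}{f}\,\phi_m\le Q_1+o(1),
\end{equation}
uniformly in $\theta$.

\emph{The Bayes risk.} We follow the argument for the van Trees inequality in \citet{GL}. Give the coordinates of $\theta$ independent priors with squared cosine densities vanishing at the end points. On an interval of length $l$, such a density has Fisher information $4\pi^2/l^2$. The joint prior $\omega$ therefore has $\E(\partial\log\omega)^2=\pi^2/T^2+Q_2$.

Given an estimator $\hatt\sigma$, let $\hatt t$ be $\rootn(\hatt\sigma-1)$ truncated to $[-T,T]$. With $P_\theta$ the joint density of the blocks, integration by parts in $\theta$ gives $\E\{(\hatt t-t)\,\partial\log(\omega P_\theta)\}=1$. The two scores $\partial\log\omega$ and $\partial\log P_\theta$ are uncorrelated. By Cauchy--Schwarz and \eqref{eq:info},
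\[
\E(\hatt t-t)^2\ge\{Q_1+Q_2+\pi^2/T^2+o(1)\}^{-1}.
\]
On the other hand, conditioning on $\theta$ and the signal gives
\[
\E(\hatt t-t)^2\le\sigma_T^2\sup_{\mathcal J_n}n\E(\hatt\sigma/\sigma-1)^2+4T^2P\{(\mu,\sigma_t)\notin\mathcal J_n\}.
\]
Take the infimum over $\hatt\sigma$, let $n\to\infty$, and then let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For $\ell\notin D$ we may let $\bar\beta_\ell\to\infty$ and then $\delta_\ell\to0$ in Proposition \ref{prop:lower}. The index $\ell$ then enters only through $\gamma_\ell v_\ell$. If $1\notin D$, the choice $F=\{1\}$ and $\gamma_1=-2$ gives $R_n\to\infty$, since $v_0=2v_1$.

Now let $1\in D$, and let $v^*$ be the residual of $v_0$ after projection on the closed span of $\{v_\ell\colon\ell\ge1,\ \ell\notin D\}$. Approximating $v^*$ by finite sums gives $\liminf R_n\ge1/\|v^*\|^2$. To compute this, note that the vectors $z$ with $\langle z,v_0\rangle=1$ are exactly those of the form $z=(1/\sqrt2,-a_1/2,-a_2/2,\ldots)$. By \eqref{eq:inverse},
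\[
\langle z,v_\ell\rangle=\tfrac12\psi(\ell)\quad\text{for }\ell\ge1,\qquad \|z\|^2=\tfrac12+\tfrac14\|a\|^2 .
\]
Some such $z$ is orthogonal to all $v_\ell$ with $\ell\ge1$, $\ell\notin D$. Hence $v^*\neq0$, and the shortest one is $v^*/\|v^*\|^2$. Comparing with \eqref{eq:V}, we find
\begin{equation}\label{eq:dual}
1/\|v^*\|^2=\tfrac12+\tfrac14V(D),\qquad \langle v^*,v_\ell\rangle=\tfrac12\|v^*\|^2\psi_D(\ell).
\end{equation}
This proves (a).

Finally, suppose $\lambda_j>0$ and $\psi_D(j)\ne0$ for some $j$, necessarily in $D$. Add $j$ to $F$, with $\delta_j=1$ and $\bar\beta_j=2^{-j-2}\lambda_j$. The same passage to the limit gives, for every real $\gamma$,
\[
\liminf R_n\ge\{\|v^*+\gamma v_j\|^2+C_j\gamma^2\}^{-1},\qquad C_j=\kappa_j(1)^2+4\pi^2/\bar\beta_j^2 .
\]
By \eqref{eq:dual} the denominator has a nonzero linear term in $\gamma$. So it is below $\|v^*\|^2$ for some $\gamma$, and $\liminf R_n>\frac12+\frac14V(D)$. This is the necessity in (b), and it does not use $r_{0,n}=o(n)$.
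\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) If $D$ is the set of all positive integers, then $V(D)=0$, and $\psi_D(\ell)=\ell$ is nonzero for all $\ell\ge1$. For any other $D$ we have $V(D)>0$. This gives necessity.

For sufficiency, the upper bound used $r_{0,n}=o(n)$ only to get $N_0=o(n)$, which is now automatic. Indeed, for each fixed $K$, Cauchy--Schwarz gives
\[
\frac{(K\sum b_i)^2}{n+K}\le\sum_{i\in\mathbb Z}(b_i+\cdots+b_{i+K-1})^2\le KN_0+2K\sum_{\ell=1}^{K-1}N_\ell\le Kn+o(n),
\]
uniformly over $\mathcal N_n$. Hence $N_0\le\sum b_i\le\{K^{-1/2}+o(1)\}n$, and $K$ is arbitrary.

(b) If $\lambda_1,\ldots,\lambda_{L-1}$ are finite, use Theorem \ref{thm:main} and \eqref{eq:aL}, where $\psi_D(\ell)>0$ for $1\le\ell<L$. If one of them is infinite, the profile in \eqref{eq:aL} is no longer feasible. By uniqueness of the minimiser, $V(D)$ is then strictly larger.
\end{proof}

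\section{Lag-corrected quantile estimators}\label{sec:quant}

The same weights repair the quantile estimators, and normality is not needed for this. Let the errors $\sigma\eps_i$ in \eqref{eq:model} be i.i.d.\ from any fixed distribution. Let $G$ be the distribution function of $\sigma|\eps_2-\eps_1|$, and suppose $G(q)=p\in(0,1)$, with a derivative $g(q)>0$ at $q$. For a profile of finite support, put
\[
\hatt G_n(t)=\frac1n\sum_ka_k\sum_{i=1}^{n-k}\mathbf 1\{|y_{i+k}-y_i|\le t\},\qquad
\hatt Q_p=\inf\{t\ge0\colon\hatt G_n(t)\ge p\}.
\]

\begin{theorem}\label{thm:quant}
If $J_0=o(n)$, and $J_\ell=o(\rootn)$ whenever $\psi(\ell)\ne0$, then
\[
\rootn(\hatt Q_p-q)\to_d\N\Bigl(0,\frac{4\zeta_1+\|a\|^2\zeta_2}{g(q)^2}\Bigr),
\]
where now $\zeta_1=P(\sigma|\eps_2-\eps_1|\le q,\ \sigma|\eps_3-\eps_2|\le q)-p^2$ and $\zeta_2=p(1-p)-2\zeta_1$.
\end{theorem}

The variance found by \citet{CH} for the plain quantile of the $w_i$ is this expression with 1 in place of $\|a\|^2$. With the weights \eqref{eq:aL} we have $\|a\|^2<1$ for $L\ge6$. The corrected quantile then tolerates more jumps and has a smaller variance, strictly so if $\zeta_2>0$. As $L\to\infty$ the variance decreases to $4\zeta_1/g(q)^2$. This is the value for a quantile of all pairwise differences, such as the $Q_n$ of \citet{RC}, in a sample without jumps.

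\begin{proof}
Let $Z_n=\rootn(\hatt G_n-G)$, and let $Z_n^0$ be its version for $\mu=0$. Apply Lemma \ref{lem:cancel} to $H(x)=P\{|x+\sigma(\eps_2-\eps_1)|\le t\}-G(t)$, with $A=1$. With \eqref{eq:sums} this gives $\sup_t|\E Z_n(t)|\to0$, while $\E Z_n^0=0$.

At lag $k$, at most $kJ_0$ of the differences are affected by $\mu$. Split the indices $i$ by the parity of $\lfloor i/k\rfloor$; within each part the differences are independent. For any $N$ independent real variables $\xi_i$, symmetrisation and Doob's inequality give
\[
\E\sup_t\Bigl|\sum_i[\mathbf 1\{\xi_i\le t\}-P(\xi_i\le t)]\Bigr|\le4\sqrt N .
\]
Applying this to the affected differences, with and without $\mu$, we get
\[
\E\sup_t|Z_n(t)-Z_n^0(t)|\le C(J_0/n)^{1/2}+o(1)\to0 .
\]

The same split writes $Z_n^0$ as a finite linear combination, with bounded coefficients, of i.i.d.\ empirical processes. By Donsker's theorem, $\sup|Z_n^0|=O_{\rm pr}(1)$ and $Z_n^0$ is asymptotically equicontinuous at $q$. The first fact gives $\hatt Q_p=q+O_{\rm pr}(n^{-1/2})$. The second gives
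\[
\rootn\{\hatt G_n(q+x/\rootn)-p\}=Z_n^0(q)+g(q)x+o_{\rm pr}(1),
\]
uniformly for bounded $x$. The first crossing of the level $p$ thus satisfies $\rootn(\hatt Q_p-q)=-Z_n^0(q)/g(q)+o_{\rm pr}(1)$, even though $\hatt G_n$ need not be monotone. Now use \eqref{eq:hoef}, whose derivation did not involve normality, with $h(x)=\mathbf 1\{\sigma|x|\le q\}$.
\end{proof}

\section{Robustness against jumps and fluctuations together}\label{sec:conc}

Return to normal errors, and let $\mu_i=\mu_i^0+\nu_i$. Here $\mu^0$ is a step function with $s_n$ jumps, and the fluctuation satisfies $|\nu_{i+1}-\nu_i|\le C\sigma n^{-\alpha}$. Then $b_i\le\mathbf 1\{\mu^0_{i+1}\ne\mu^0_i\}+Cn^{-\alpha}$, so that
\[
N_\ell\le J_\ell(\mu^0)+2Cs_nn^{-\alpha}+C^2n^{1-2\alpha},\qquad \ell\ge0 .
\]
The fluctuation therefore leaves the limit in Theorem \ref{thm:clt} unchanged if $\alpha>\frac14$ and $s_n=o(n^{1/2+\alpha})$. The exponent $\frac14$ is the familiar smoothness threshold for variance estimation at the parametric rate \citep{WBCL}. For example, full efficiency is attainable under a Lipschitz drift together with $n/\log n$ jumps of arbitrary size, provided the shortest segment length tends to infinity.

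The slowly varying tuning in Theorem \ref{thm:main} depends on the bounds $r_{\ell,n}$. Theorem \ref{thm:clt} needs no such knowledge. The fixed choice $\eta=\frac14$, $L=20$ gives $\tau=0.749$ for all signals covered by \citet{CH}, and its confidence intervals are asymptotically 29\% shorter than those based on their 0.75 quantile.

Two regimes are not settled here. When some $\lambda_\ell$ with $\psi_D(\ell)\ne0$ is positive and finite, we have shown that the risk strictly exceeds $\frac12+\frac14V(D)$, but we have not found its limit. When the number of jumps is proportional to $n$, the lower bounds of Section \ref{sec:lower} still hold, but we do not claim that they are attained.

\end{document}
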